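\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PS}{\mathfrak{P}}
\newcommand{\KK}{\mathfrak{K}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Robust Sparse Mean Estimation in Polynomial Time\\ with Only a Bounded Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-sparse mean in $\R^d$ is to be estimated from samples of which a fraction $\varepsilon$ is
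adversarial. The only assumption on the remaining samples is a bounded covariance.
We give a polynomial-time estimator with the optimal error $O(\sqrt\varepsilon)$ whose sample size is
logarithmic in $d$; earlier estimators of this kind require fourth moments.
It needs $O(k^3e^{\sqrt k}\log d/\varepsilon)$ samples in general, and $O(k^3\log d/\varepsilon)$ when the
coordinates are martingale differences in an unknown order.
Both bounds follow because the estimator competes with every bounded modification of the data.
We determine, up to constants, how good such a modification can be in the worst case.
\end{abstract}

\section{Introduction}
Since \cite{DKKLMS,LRV}, many polynomial-time estimators have been found that tolerate adversarial outliers
in high dimension. Related methods give sub-Gaussian confidence bounds for heavy-tailed data, e.g.,
\cite{LM,Hop,CFB,DKP}. For the mean, this theory needs only a bounded covariance, and a number of samples
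at least proportional to the dimension. When the mean is sparse, one expects the dimension to enter only
through its logarithm. For light-tailed data this was achieved in \cite{BDLS,DKKPS,CDGGKS}.

We ask whether it can also be achieved under a bounded covariance alone. Let $x_1,\dots,x_n$ be independent
and identically distributed (i.i.d.) in $\R^d$, $d\ge2$, with
\begin{align}\label{model:clean}
 \E x_i=\mu,\qquad \E(x_i-\mu)(x_i-\mu)^\top\preceq I .
\end{align}
We observe
\begin{align}\label{model:adv}
 X_i=x_i+\varrho_i,\qquad i=1,\dots,n,
\end{align}
where $\varrho_i\ne0$ for at most $o$ indices. An adversary chooses these indices and the values $\varrho_i$
after seeing $x_1,\dots,x_n$. The bound $o$ is known, and we write $\varepsilon=o/n$.
For $1\le k\le d$, the error is measured by
\begin{align}
 \|z\|_{2,k}=\max\{\langle v,z\rangle:\ \|v\|_2=1,\ v\text{ has at most $k$ non-zero entries}\}.
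\end{align}
If $\mu$ is $k$-sparse, keeping the $k$ largest entries of an estimate $\hat\mu$ in absolute value gives
$\ell_2$ error at most $3\|\hat\mu-\mu\|_{2,k}$; see \cite{CDGGKS,DKLP}.

The best possible error is of order $\sqrt\varepsilon$, and $O(k\log d/\varepsilon)$ samples suffice to attain it
\cite{PBR,Dep}. These estimators search over the supports and take time $d^{\Omega(k)}$.
The coordinate-wise median-of-means is efficient, but its error is $\sqrt{k\varepsilon}$.
The closest work to ours is \cite{DKLP}, which attains error $O(\sqrt\varepsilon)$ in polynomial time with
$O(k^2\log d/\varepsilon)$ samples if, in addition, every coordinate has a bounded fourth moment.
The faster algorithm of \cite{IP} makes the same assumption. It is there because the samples have to be clipped
coordinate-wise, and without it clipping can destroy the bound on the covariance.
We know of no earlier estimator that, under \eqref{model:clean} alone, has error $O(\sqrt\varepsilon)$,
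runs in time polynomial in $n$ and $d$ with an exponent independent of $k$, and uses $f(k)\log d/\varepsilon$
samples for some function $f$.

We construct such an estimator. The full statements are in Section \ref{sec:results}.
Throughout, $c,C,c_1,C_1,\dots$ used as constants are positive and numerical.

\begin{theorem}\label{t:informal}
Assume \eqref{model:clean} and \eqref{model:adv}, let $\delta\in(0,1)$, and put $\kappa=k^3e^{\sqrt k}$.
If $n\ge C_1\{\kappa\log d+\log(3/\delta)+o\}$, then in time polynomial in $n$ and $d$ one can compute $\hat\mu$ with
\begin{align}\label{informal}
 \PP\left\{\|\hat\mu-\mu\|_{2,k}\le C_2\left(\sqrt{\frac{\kappa\log d}{n}}+\sqrt{\frac{\log(3/\delta)}{n}}
 +\sqrt{\frac on}\right)\right\}\ge1-\delta .
\end{align}
If the coordinates of $x_i-\mu$ form a martingale difference sequence in some unknown order,
the same holds with $\kappa=k^3$.
\end{theorem}

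The last two terms of \eqref{informal} are optimal already in one dimension.
For $k=o(\log^2d)$, the first part gives the optimal error from $d^{o(1)}/\varepsilon$ samples for every
distribution with bounded covariance. The second part covers, for example, scale mixtures of independent
centered coordinates and conditionally heteroscedastic time series. It extends to dependent blocks and to
linear filters (Assumption \ref{a:mart}). Even in this class, clipping can inflate the variance by a factor of
order $k$ (Remark \ref{rem:clip}).

Our estimator does not need the clipped samples to have a small covariance. It is enough that some bounded
random vector, close to the data in $L_1$ in each coordinate, has a small covariance. We call such a vector a
\emph{surrogate}. It may depend on the unknown distribution and on all coordinates of the sample, and the
algorithm never computes it. For $B\ge k$, we show that every distribution satisfying \eqref{model:clean} has a
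surrogate bounded by $B$ whose standard deviation in $k$-sparse directions is $O(1+\sqrt k/\log B)$.
We also show that this is sharp (Theorem \ref{t:lower}).

Our dependence on $k$ is worse than the $k^2$ obtained in \cite{DKLP} with fourth moments; there is evidence that
$k^2$ is necessary for efficient algorithms even for Gaussian data \cite{DKS,BB}.
We do not settle whether $\mathrm{poly}(k,\log d)/\varepsilon$ samples suffice in polynomial time for
\emph{every} distribution with bounded covariance. Theorem \ref{t:lower} shows that a better truncation rule cannot
give this, because some distributions have no surrogate of constant variance below the level $e^{c\sqrt k}$.
It is not a lower bound for arbitrary algorithms.

Section \ref{sec:method} gives the estimator and the results. Section \ref{sec:key} states the key propositions
and derives the main theorem from them. The remaining proofs are in Section \ref{sec:proofs}.

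\section{Method}\label{sec:method}
The estimator has three steps and one tuning parameter, the number $N\le n$ of blocks.

\begin{algorithm}[H]
\caption{ROBUST-SPARSE-MEAN}
\begin{algorithmic}[1]
\REQUIRE $\{X_i\}_{i=1}^n$, $k$ and $N$
\ENSURE $\hat\mu$
\STATE $\{z_i\}_{i=1}^N\leftarrow\text{BLOCKING}(\{X_i\}_{i=1}^n,N)$
\STATE $(w_0,\{u_i\}_{i=1}^N)\leftarrow\text{CLIPPING}(\{z_i\}_{i=1}^N,k)$
\STATE $w\leftarrow\text{DESCENT}(w_0,\{u_i\}_{i=1}^N,k)$
\STATE $\hat\mu\leftarrow w/\sqrt{\lfloor n/N\rfloor}$
\end{algorithmic}
\end{algorithm}

Coordinate-wise clipping of heavy-tailed data was studied in \cite{FWZ}. It was combined with the semidefinite
relaxation of sparse principal component analysis in \cite{Sas} for regression and in \cite{DKLP} for the mean.
DESCENT follows the scheme of \cite{CFB}, which builds on the semidefinite program of \cite{Hop}.
The new element is the family of seminorms \eqref{def:seminorm} on which it operates.

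\subsection{BLOCKING}
Put $m=\lfloor n/N\rfloor$ and fix disjoint sets $J_1,\dots,J_N\subset\{1,\dots,n\}$ of size $m$.
BLOCKING returns $z_i=m^{-1/2}\sum_{l\in J_i}X_l$. For the analysis, define
\begin{align}\label{def:Z}
 \nu=\sqrt m\,\mu,\qquad Z_i=\frac1{\sqrt m}\sum_{l\in J_i}(x_l-\mu).
\end{align}
The $Z_i$ are i.i.d.\ and centered, with covariance at most $I$. We have $z_i=\nu+Z_i$ for all but at most $o$ indices.

\subsection{CLIPPING}
For each coordinate $j$, CLIPPING takes $w_{0j}$ to be a median of $z_{1j},\dots,z_{Nj}$.
It then takes $u_{ij}$ to be the point of the interval
\begin{align}\label{def:interval}
 [\,w_{0j}-\sqrt k-4,\ w_{0j}+\sqrt k+4\,]
\end{align}
that is nearest to $z_{ij}$.

\begin{remark}\label{rem:clip}
It is observed in \cite{DKLP} that clipping can enlarge the covariance. Here is an example for any level $\tau\ge1$.
Let $S$ be symmetric, with $|S|=\tau$ with probability $1/(2\tau^2)$ and $S=0$ otherwise.
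Let $e_1,\dots,e_d$ be i.i.d.\ and independent of $S$, equal to $2$ with probability $1/3$ and to $-1$ otherwise.
The variables $Se_j$ are martingale differences with covariance $I$. Clipped to $[-\tau,\tau]$, they become
$S\,\mathrm{sgn}(e_j)$, and any two of these have covariance $1/18$.
Hence the variance in some $k$-sparse direction is at least $k/18$.
\end{remark}

\subsection{DESCENT}
For a matrix $M$, write $\|M\|_1=\sum_{j,l}|M_{jl}|$. Define
\begin{align}
 \MM=\{M\in\R^{d\times d}:M\succeq0,\ \mathrm{Tr}(M)\le1,\ \|M\|_1\le k\},\qquad
 \PS=\{p\in[0,\infty)^d:\|p\|_1\le\sqrt k\}.
\end{align}
The set $\MM$ is the relaxation of \cite{AEJL}, used for robust estimation in \cite{BDLS}.
For $(M,p)\in\MM\times\PS$, put
\begin{align}\label{def:seminorm}
 \KK(M,p)=\{g\in\R^d:gg^\top\preceq M,\ |g_j|\le p_j\text{ for all }j\},\qquad
 \|z\|_{M,p}=\max_{g\in\KK(M,p)}\langle g,z\rangle .
\end{align}
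The set $\KK(M,p)$ is convex, compact and symmetric, so $\|\cdot\|_{M,p}$ is a seminorm. Three facts follow
from the definition:
\begin{align}
 \|g\|_2&\le1&&\text{for }g\in\KK(M,p),\label{f:1}\\
 \|z\|_{M,p}&\le(y^\top My)^{1/2}+\sum_{j=1}^dp_j|z_j-y_j|&&\text{for all }y,z\in\R^d,\label{f:2}\\
 \|z\|_{vv^\top,|v|}&\ge|\langle v,z\rangle|&&\text{for every $k$-sparse unit vector }v.\label{f:3}
\end{align}
In \eqref{f:3}, $|v|=(|v_j|)_j$, and we use $(vv^\top,|v|)\in\MM\times\PS$ and $\pm v\in\KK(vv^\top,|v|)$.
The free vector $y$ in \eqref{f:2} is where the surrogate enters.

For $w\in\R^d$ and $r>0$, define
\begin{align}\label{def:Phi}
 \Phi(w,r)=\max_{(M,p)\in\MM\times\PS}\frac1N\sum_{i=1}^N\min\{r,\|u_i-w\|_{M,p}\}.
\end{align}
This is a semidefinite program: maximize $N^{-1}\sum_it_i$ over $(M,p)\in\MM\times\PS$, $t_i\in[0,r]$ and
$g_i\in\R^d$, subject to
\begin{align}
 t_i\le\langle g_i,u_i-w\rangle,\qquad |g_{ij}|\le p_j,\qquad
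 \begin{pmatrix}M&g_i\\g_i^\top&1\end{pmatrix}\succeq0 .
\end{align}

\begin{algorithm}[H]
\caption{DESCENT}
\begin{algorithmic}[1]
\REQUIRE $w_0$, $\{u_i\}_{i=1}^N$ and $k$
\FOR{$r=1,2,4,\dots$ with $r\le2\cdot10^5\sqrt k$}
 \STATE $w\leftarrow w_0$
 \FOR{$d$ rounds}
  \STATE Compute $\Phi(w,r)$ and a maximizer $(M,p)$. If $\Phi(w,r)\le r/2$, \textbf{return} $w$.
  \STATE Choose $i^*$ as an index $i$ minimizing the $\lceil N/2\rceil$-th smallest of $\{\|u_i-u_l\|_{M,p}\}_{l=1}^N$.
  \STATE Choose $g\in\KK(M,p)$ with $\langle g,u_{i^*}-w\rangle=\|u_{i^*}-w\|_{M,p}$, and set $w\leftarrow w+(r/4)g$.
 \ENDFOR
\ENDFOR
\STATE \textbf{return} $w_0$
\end{algorithmic}
\end{algorithm}

The choice of $i^*$ is the usual median in a metric space; see \cite{HS}.
DESCENT solves $O(N^2d\log(2k))$ semidefinite programs of polynomial size over bounded sets.
As is customary, we treat their solutions as exact.

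\subsection{Results}\label{sec:results}
\begin{definition}[Surrogate]\label{def:sur}
Let $Z$ be a centered random vector in $\R^d$, and let $B\ge\sqrt k$ and $L\ge1$.
A random vector $Y$, defined jointly with $Z$, is a $(B,L)$-surrogate of $Z$ if
\begin{align}\label{def:sur-eq}
 \|Y\|_\infty\le B\ \text{ almost surely},\qquad
 \max_{M\in\MM}\E\,Y^\top MY\le L^2,\qquad
 \max_{1\le j\le d}\E|Y_j-Z_j|\le\frac L{\sqrt k}.
\end{align}
\end{definition}

The second condition gives $\E\langle v,Y\rangle^2\le L^2$ for every $k$-sparse unit vector $v$.
In particular, $\E Y_j^2\le L^2$.

\begin{theorem}\label{t:main}
Assume \eqref{model:clean} and \eqref{model:adv}, and let $\delta\in(0,1)$.
Suppose that the vector $Z_1$ of \eqref{def:Z} has a $(B,L)$-surrogate and that
\begin{align}\label{cond:N}
 \max\{32k^2B^2\log(2d^2),\ 5000\log(3/\delta),\ 100\,o\}\le N\le n .
\end{align}
Then, with probability at least $1-\delta$, ROBUST-SPARSE-MEAN returns $\hat\mu$ with
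\begin{align}
 \|\hat\mu-\mu\|_{2,k}\le CL\sqrt{N/n}.
\end{align}
\end{theorem}

Once $N$ is fixed, the algorithm uses neither $B$ nor $L$. Its guarantee is therefore that of the best surrogate
allowed by \eqref{cond:N}. We apply the theorem to all distributions and to the following class.

\begin{assumption}\label{a:mart}
We have $x_1-\mu=A\xi$ for a deterministic matrix $A$ and a random vector $\xi$, where
\begin{itemize}
\item[(i)] $\|A\|_{\mathrm{op}}\le1$, and every row of $A$ has $\ell_1$ norm at most $a$, with $a\ge1$;
\item[(ii)] $\xi=(\xi^{(1)},\xi^{(2)},\dots)$ consists of finitely many groups of at most $b$ coordinates, adapted to a
filtration $(\mathcal F_s)$, with $\E[\xi^{(s)}\mid\mathcal F_{s-1}]=0$ and $\E\,\xi^{(s)}\xi^{(s)\top}\preceq I$.
\end{itemize}
The matrix, the groups and the filtration are unknown.
\end{assumption}

\begin{corollary}\label{c:main}
Assume \eqref{model:clean} and \eqref{model:adv}, and let $\max\{5000\log(3/\delta),100\,o\}\le N\le n$.
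Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $R>0$ and $N\ge32k^3e^{2R}\log(2d^2)$, then
$\|\hat\mu-\mu\|_{2,k}\le C(1+\sqrt k/R)\sqrt{N/n}$.
\item[(ii)] If Assumption \ref{a:mart} holds and $N\ge512a^4bk^3\log(2d^2)$, then
$\|\hat\mu-\mu\|_{2,k}\le C\sqrt{N/n}$.
\end{itemize}
\end{corollary}

\begin{remark}
Theorem \ref{t:informal} follows by taking the smallest admissible $N$, with $R=\sqrt k/2$ in (i), and with
$a=b=1$ and $A$ a permutation matrix in (ii). No attempt has been made to keep the constants small.
\end{remark}

The next theorem shows that the trade-off behind (i) cannot be improved.

\begin{theorem}\label{t:lower}
Let $k\ge3$ and $B\ge\sqrt k$. There are $d\ge k$ with $\log d\le C\log^2(4B)\log k$ and a centered, infinitely
divisible random vector $Z$ in $\R^d$ with $\E ZZ^\top\preceq I$ such that every $(B,L)$-surrogate of $Z$ satisfies
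\begin{align}
 L\ge\frac{c\sqrt k}{\log(4B)} .
\end{align}
This remains true if the second condition of \eqref{def:sur-eq} is imposed only for $M=vv^\top$ with $v$ a
$k$-sparse unit vector.
\end{theorem}

\begin{remark}
Together with Proposition \ref{p:general} below, this shows that for $B\ge k$ the smallest $L$ available for all
distributions with covariance at most $I$ is of order $1+\sqrt k/\log B$.
Averaging does not remove the obstruction. Since $Z$ is infinitely divisible, for every $m$ it has the law of $Z_1$ in
\eqref{def:Z} for some distribution satisfying \eqref{model:clean}.
\end{remark}

\section{Key propositions}\label{sec:key}
The propositions of this section are proved in Section \ref{sec:proofs}.
The first is deterministic and describes what DESCENT needs.

\begin{proposition}\label{p:det}
Let $1\le\rho\le2000\sqrt k$. Suppose that
\begin{align}
 &\|w_0-\nu\|_\infty\le4,\label{det:1}\\
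 &\#\{i:\|u_i-\nu\|_{M,p}>\rho\}\le N/10\quad\text{for every }(M,p)\in\MM\times\PS.\label{det:2}
\end{align}
Then the output $w$ of DESCENT satisfies $\|w-\nu\|_{2,k}\le101\rho$.
\end{proposition}

The second is used to verify \eqref{det:2}. As in \cite{FWZ,Sas}, uniformity comes from an entrywise
Bernstein inequality and $\ell_1$--$\ell_\infty$ duality.

\begin{proposition}\label{p:unif}
Let $V_1,\dots,V_N$ be i.i.d.\ in $\R^D$, with $|V_{1j}|\le\beta$ and $\E V_{1j}^2\le\sigma^2$ for all $j$.
Let $\Theta$ be a compact subset of the $\ell_1$ unit ball, and let $\alpha>0$.
Suppose that $\langle\theta,V_1\rangle\ge0$ and $\E\langle\theta,V_1\rangle\le\alpha$ for all $\theta\in\Theta$, and that
\begin{align}
 N\ge32\max\{\sigma^2/\alpha^2,\ \beta/\alpha\}\log(2D).
\end{align}
Then, with probability at least $1-e^{-N/5000}$, every $\theta\in\Theta$ satisfies
$\#\{i:\langle\theta,V_i\rangle>100\alpha\}\le3N/100$.
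\end{proposition}

The last two construct surrogates.

\begin{proposition}\label{p:general}
Let $Z$ be centered with $\E ZZ^\top\preceq I$. For every $R>0$, it has a $(B,L)$-surrogate with
$B=\sqrt k\,e^R$ and $L^2=1+2k/R^2$.
\end{proposition}

\begin{proposition}\label{p:mart}
Under Assumption \ref{a:mart}, the vector $Z_1$ of \eqref{def:Z} has a $(4a^2\sqrt{bk},\,1)$-surrogate for every $m$.
\end{proposition}

Corollary \ref{c:main} is obtained by inserting these values of $B$ and $L$ in Theorem \ref{t:main}.

\subsection{Proof of the main theorem}
Since $Y=0$ is a $(B,\sqrt k)$-surrogate, we may assume $L\le\sqrt k$.
We show that \eqref{det:1} and \eqref{det:2} hold with $\rho=1110L$ outside an event of probability at most
$3e^{-N/5000}\le\delta$. Proposition \ref{p:det} and $m\ge n/(2N)$ then give
$\|\hat\mu-\mu\|_{2,k}\le101\rho/\sqrt m\le CL\sqrt{N/n}$.

\subsubsection{Confirmation of \eqref{det:1}}
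By Chebyshev's inequality, $\PP(|Z_{ij}|>4)\le1/16$. By Hoeffding's inequality and the union bound, with probability
at least $1-de^{-9N/128}$ every coordinate $j$ has at most $N/4$ indices $i$ with $|Z_{ij}|>4$.
Condition \eqref{cond:N} gives $d\le e^{N/64}$, so this probability is at least $1-e^{-N/5000}$.
At most $N/100$ blocks contain an outlier. Hence more than half of $z_{1j},\dots,z_{Nj}$ lie in
$[\nu_j-4,\nu_j+4]$, and so does their median.

\subsubsection{Confirmation of \eqref{det:2}}
Extend the probability space so that the pairs $(Z_i,Y_i)$ are i.i.d.\ and $Y_i$ is a $(B,L)$-surrogate of $Z_i$.
Writing $\I$ for the indicator function, define $W_i\in\R^d$ by
\begin{align}
 W_{ij}=\bigl|Z_{ij}\I\{|Z_{ij}|\le\sqrt k\}-Y_{ij}\bigr|+9\sqrt k\,\I\{|Z_{ij}|>\sqrt k\}.
\end{align}
These vectors depend neither on $w_0$ nor on the outliers. We have $0\le W_{ij}\le10B$ and, since $\E Z_{ij}^2\le1$,
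\begin{align}
 \E W_{ij}\le\E|Z_{ij}-Y_{ij}|+\E|Z_{ij}|\I\{|Z_{ij}|>\sqrt k\}+9\sqrt k\,\PP(|Z_{ij}|>\sqrt k)
 \le\frac{L+10}{\sqrt k}\le\frac{11L}{\sqrt k}.
\end{align}

Under \eqref{det:1}, the interval \eqref{def:interval} contains $[\nu_j-\sqrt k,\nu_j+\sqrt k]$ and is contained in
$[\nu_j-9\sqrt k,\nu_j+9\sqrt k]$. If block $i$ has no outlier, it follows that $|u_{ij}-\nu_j-Y_{ij}|\le W_{ij}$.
For such a block, \eqref{f:2} with $y=Y_i$ gives
\begin{align}\label{ine:split}
 \|u_i-\nu\|_{M,p}\le(Y_i^\top MY_i)^{1/2}+\langle p,W_i\rangle\qquad\text{for every }(M,p)\in\MM\times\PS .
\end{align}

We apply Proposition \ref{p:unif} twice, with
\begin{align*}
 V_i&=Y_iY_i^\top,&\Theta&=\MM/k,&\alpha&=L^2/k,&\beta&=B^2,&\sigma^2&=B^2L^2,\\
 V_i&=W_i,&\Theta&=\PS/\sqrt k,&\alpha&=11L/\sqrt k,&\beta&=10B,&\sigma^2&=\alpha\beta .
\end{align*}
In both cases $D\le d^2$ and $\max\{\sigma^2/\alpha^2,\beta/\alpha\}\le k^2B^2$, so \eqref{cond:N} suffices.
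With probability at least $1-2e^{-N/5000}$, for every $(M,p)$, each of the inequalities
\begin{align}
 Y_i^\top MY_i\le100L^2,\qquad\langle p,W_i\rangle\le1100L
\end{align}
therefore fails for at most $3N/100$ indices. By \eqref{ine:split}, we have $\|u_i-\nu\|_{M,p}\le1110L$ for all but at
most $7N/100$ indices. This proves \eqref{det:2} and Theorem \ref{t:main}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{p:det}}
\begin{proof}
First, we show that
\begin{align}\label{ine:sound}
 \Phi(w,r)\le r/2\quad\Longrightarrow\quad\|w-\nu\|_{2,k}\le r+\rho .
\end{align}
Let $v$ be a $k$-sparse unit vector. By \eqref{f:3} and \eqref{def:Phi}, at most $N/2$ indices have
$|\langle v,u_i-w\rangle|\ge r$. By \eqref{f:3} and \eqref{det:2}, at most $N/10$ have
$|\langle v,u_i-\nu\rangle|>\rho$. Some index is in neither set, so $|\langle v,w-\nu\rangle|\le r+\rho$.

Next, consider a round with $r\ge50\rho$ and $\Phi(w,r)>r/2$. Write $\|\cdot\|$ for the seminorm of the maximizer
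$(M,p)$, and call $i$ good if $\|u_i-\nu\|\le\rho$. At least $9N/10$ indices are good, so
\begin{align}\label{ine:far}
 \frac r2<\Phi(w,r)\le\frac r{10}+\rho+\|\nu-w\| .
\end{align}
Any two good points are within $2\rho$ of each other. By the choice of $i^*$, at least $N/2$ points are then within
$2\rho$ of $u_{i^*}$. One of them is good, so $\|u_{i^*}-\nu\|\le3\rho$. Together with \eqref{ine:far}, this gives
\begin{align}
 \langle g,\nu-w\rangle\ge\|u_{i^*}-w\|-3\rho\ge\|\nu-w\|-6\rho\ge\frac{2r}5-7\rho\ge\frac r4 .
\end{align}
From \eqref{f:1}, we obtain
\begin{align}
 \Bigl\|\nu-w-\frac r4g\Bigr\|_2^2\le\|\nu-w\|_2^2-\frac{r^2}{16}<\|\nu-w\|_2^2-16 .
\end{align}
By \eqref{det:1}, $\|\nu-w_0\|_2^2\le16d$, so there cannot be $d$ such rounds.

Hence DESCENT returns, at the latest, at the first power of two $r\ge50\rho$. This value is reached, because it is less than
$100\rho\le2\cdot10^5\sqrt k$. Now \eqref{ine:sound} gives the claim.
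\end{proof}

\subsection{Proof of Proposition \ref{p:unif}}
\begin{proof}
The standard inequalities used here can be found in \cite{BLM}.
Let $\phi(x)=\min\{1,\max(x,0)/(100\alpha)\}$. Then $\E\phi(\langle\theta,V_1\rangle)\le1/100$ for $\theta\in\Theta$. Put
\begin{align}
 \Delta=\sup_{\theta\in\Theta}\Bigl\{\frac1N\sum_{i=1}^N\phi(\langle\theta,V_i\rangle)-\E\phi(\langle\theta,V_1\rangle)\Bigr\}.
\end{align}
Let $s_1,\dots,s_N$ be independent random signs. Symmetrization, the contraction principle and H\"older's inequality give
the first step below, and Bernstein's maximal inequality gives the second:
\begin{align}
 \E\Delta\le\frac1{50\alpha}\E\Bigl\|\frac1N\sum_{i=1}^Ns_iV_i\Bigr\|_\infty
 \le\frac1{50\alpha}\Bigl(\sqrt{\frac{2\sigma^2\log(2D)}N}+\frac{\beta\log(2D)}N\Bigr)\le\frac1{100}.
\end{align}
By the bounded differences inequality, $\Delta\le2/100$ with probability at least $1-e^{-N/5000}$.
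Since $\I\{x>100\alpha\}\le\phi(x)$, the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:general}}
\begin{proof}
We switch each coordinate off slowly on a logarithmic scale. The computation is a form of the IMS localization formula
for Schr\"odinger operators \cite{CFKS}. Define
\begin{align}
 s_j=\max\{|Z_j|,\sqrt k\},\qquad
 \theta_j=\frac\pi2\min\Bigl\{1,\frac1R\log\frac{s_j}{\sqrt k}\Bigr\},\qquad
 Y_j=Z_j\cos\theta_j,\qquad Y_j'=Z_j\sin\theta_j .
\end{align}
We have $Y_j=0$ when $|Z_j|\ge\sqrt ke^R$, so $\|Y\|_\infty\le\sqrt ke^R$.
We have $Y_j=Z_j$ when $|Z_j|\le\sqrt k$, so $\E|Y_j-Z_j|\le\E|Z_j|\I\{|Z_j|>\sqrt k\}\le1/\sqrt k$.

Let $M\in\MM$. Since $M\succeq0$ and $0\le1-\cos x\le x^2/2$,
\begin{align}\label{ine:ims}
 Y^\top MY&\le Y^\top MY+Y'^\top MY'=\sum_{j,l}M_{jl}Z_jZ_l\cos(\theta_j-\theta_l)\nonumber\\
 &\le Z^\top MZ+\frac12\sum_{j,l}|M_{jl}|\,|Z_jZ_l|(\theta_j-\theta_l)^2 .
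\end{align}
A term of the last sum vanishes if $s_j=s_l$. Suppose that $s_j<s_l$. Then $s_l=|Z_l|$, and with $x=\log(s_l/s_j)$,
\begin{align}
 |Z_jZ_l|(\theta_j-\theta_l)^2\le Z_l^2e^{-x}\frac{\pi^2x^2}{4R^2}\le\frac{\pi^2}{e^2R^2}Z_l^2\le\frac2{R^2}(Z_j^2+Z_l^2),
\end{align}
where we used $x^2e^{-x}\le4/e^2$. The final bound is symmetric, so it holds for all $j,l$.
Taking expectations in \eqref{ine:ims} gives
$\E Y^\top MY\le\mathrm{Tr}(M)+2\|M\|_1/R^2\le1+2k/R^2$.
\end{proof}

\subsection{Proof of Proposition \ref{p:mart}}
\begin{proof}
The sum of $m$ independent copies of $\xi$, divided by $\sqrt m$, again satisfies (ii) of Assumption \ref{a:mart}, for the
filtration generated by the copies of $(\mathcal F_s)$. It therefore suffices to treat $Z=A\xi$.

We use the classical truncation of martingale differences. Put $\tau=2a\sqrt{bk}$ and
$E_s=\{\|\xi^{(s)}\|_\infty\le\tau\}$, and define
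\begin{align}
 \zeta^{(s)}=\xi^{(s)}\I_{E_s}-\E[\xi^{(s)}\I_{E_s}\mid\mathcal F_{s-1}],\qquad Y=A\zeta .
\end{align}
Then $\|Y\|_\infty\le2a\tau=4a^2\sqrt{bk}$. The groups $\zeta^{(s)}$ are uncorrelated, and
$\E\zeta^{(s)}\zeta^{(s)\top}\preceq\E\xi^{(s)}\xi^{(s)\top}\I_{E_s}\preceq I$.
Hence $\E YY^\top\preceq AA^\top\preceq I$, and $\E Y^\top MY\le1$ for $M\in\MM$. Finally,
\begin{align}
 \xi^{(s)}-\zeta^{(s)}=\xi^{(s)}\I_{E_s^c}-\E[\xi^{(s)}\I_{E_s^c}\mid\mathcal F_{s-1}],\qquad\PP(E_s^c)\le b/\tau^2 .
\end{align}
By the Cauchy--Schwarz inequality, every coordinate of $\xi-\zeta$ has $L_1$ norm at most $2\sqrt b/\tau$.
Thus $\E|Y_j-Z_j|\le2a\sqrt b/\tau=1/\sqrt k$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
Put
\begin{align}
 R=\lceil\log_2(4B)\rceil,\qquad t=12R^2,\qquad q=3\lfloor k/3\rfloor .
\end{align}
Note that $k/3\le q-1$ and $q\le k$. If $t>q-1$, then $\sqrt k/R<6$, and the claim follows from $L\ge1$ with $d=k$
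and $Z=0$. From now on, $t\le q-1$.

We index the coordinates by the points $j$ of the grid $\{1,\dots,q\}^t$, so $d=q^t$.
A \emph{line} is a set of $q$ points that agree outside one position. Each point lies on $t$ lines.
We construct $Z$ together with two random vectors $G$ and $H$. The vector $G$ has light tails and is correlated with $Z$.
The vector $H$ is small in $L_1$. Their sum is a combination of indicators of lines.
A surrogate must then be correlated with $G+H$, and this forces a large variance along some line.

\subsubsection{Construction of $Z$}
A \emph{pattern} $\omega$ consists of a uniform random sign $s$ and uniform random subsets $A_1,\dots,A_t$ of
$\{1,\dots,q\}$ of size $q/3$, all independent. Let $\varphi_i$ be equal to $\sqrt2$ on $A_i$ and to $-1/\sqrt2$
elsewhere. Define
\begin{align}
 f_\omega(j)=s\prod_{i=1}^t\varphi_i(j_i),\qquad h_\omega(j)=\#\{i:j_i\in A_i\},
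 \qquad\text{so that}\quad|f_\omega(j)|=2^{h_\omega(j)-t/2}.
\end{align}
For a line $\ell$, define $f_\omega(\ell)$ and $h_\omega(\ell)$ in the same way from its $t-1$ fixed positions.
Let $\pi_h$ and $\pi_h'$ be the probabilities of $h$ under the binomial laws with parameters $(t,2/3)$ and $(t-1,2/3)$.
Since $h_\omega(j)$ and $h_\omega(\ell)$ are binomial with success probability $1/3$,
\begin{align}\label{eq:tilt}
 \E f_\omega(j)^2\I\{h_\omega(j)=h\}=\pi_h,\qquad\E f_\omega(\ell)^2\I\{h_\omega(\ell)=h\}=\pi_h' .
\end{align}
Put $h_0=2t/3$. We have $h_0+3R\le t-1$, and Stirling's formula gives
\begin{align}\label{ine:stirling}
 \pi_h,\ \pi_h'\ge c_1/R\qquad\text{for }h_0\le h\le h_0+3R .
\end{align}

Define $\Lambda$ by $\Lambda^{1/2}=2^{h_0+R-t/2}$. Let $\Omega$ be a collection of independent patterns whose number is
Poisson with mean $\Lambda$, and put
\begin{align}
 Z_j=\frac1{2\sqrt\Lambda}\sum_{\omega\in\Omega}f_\omega(j).
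\end{align}
This vector is centered and infinitely divisible. Each $\varphi_i$ has exchangeable entries of variance one that sum to
zero, so its covariance matrix is $(qI-\mathbf 1\mathbf 1^\top)/(q-1)$. The covariance of $2Z$ is the $t$-th tensor
power of this matrix. Its operator norm is $\{q/(q-1)\}^t\le e$, so $\E ZZ^\top\preceq I$.

\subsubsection{Construction of $G$ and $H$}
Let $T_-=\{h_0+1,\dots,h_0+R\}$ and $T_+=\{h_0+2R+1,\dots,h_0+3R\}$. Define
\begin{align}
 \psi_-(h)=\frac{\I\{h\in T_-\}}{R\pi_h},\qquad\psi_+(h)=-\frac{\I\{h\in T_+\}}{R\pi_h},\qquad\psi=\psi_-+\psi_+,
\end{align}
\begin{align}
 G_j=\frac1{\sqrt\Lambda}\sum_{\omega\in\Omega}f_\omega(j)\psi_-(h_\omega(j)),\qquad
 H_j=\frac1{\sqrt\Lambda}\sum_{\omega\in\Omega}f_\omega(j)\psi_+(h_\omega(j)).
\end{align}
We claim that
\begin{align}\label{ine:GH}
 \E G_jZ_j=\frac12,\qquad\E|H_j|\le2^{-R},\qquad\E e^{|G_j|}\le C .
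\end{align}
For the first claim, \eqref{eq:tilt} gives $\E G_jZ_j=\frac12\sum_h\pi_h\psi_-(h)=\frac12$.
For the second, $|f_\omega(j)|\ge2^R\sqrt\Lambda$ when $h_\omega(j)\in T_+$, so
\begin{align}
 \E|H_j|\le\sqrt\Lambda\,\E|f_\omega(j)\psi_+(h_\omega(j))|\le2^{-R}\sum_h\pi_h|\psi_+(h)|=2^{-R}.
\end{align}
For the third, $|f_\omega(j)|\le\sqrt\Lambda$ when $h_\omega(j)\in T_-$. By \eqref{ine:stirling}, $G_j$ is then a compound
Poisson variable whose jump $J$ is symmetric, with $|J|\le1/c_1$ and
$\Lambda\E J^2=\sum_h\pi_h\psi_-(h)^2\le1/c_1$. Hence $\E e^{\pm G_j}=\exp\{\Lambda\E(\cosh J-1)\}$ is bounded by a
numerical constant.

Next, we write $G+H$ in terms of lines. Put $F_h=\sum_{h'\le h}\pi_{h'}\psi(h')$. Then $0\le F_h\le1$, and $F_h=0$
unless $h_0<h<h_0+3R$. Define $\eta(h)=-3F_h/(\sqrt2\,\pi_h')$ in this range and $\eta(h)=0$ otherwise, and let
\begin{align}
 U_\ell=\frac1{\sqrt\Lambda}\sum_{\omega\in\Omega}f_\omega(\ell)\eta(h_\omega(\ell)).
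\end{align}
From \eqref{eq:tilt} and \eqref{ine:stirling},
\begin{align}\label{ine:U}
 \E U_\ell^2=\frac92\sum_h\frac{F_h^2}{\pi_h'}\le CR^2 .
\end{align}
Fix $\omega$ and $j$, and write $h=h_\omega(j)$. Of the lines through $j$, exactly $h$ have
$h_\omega(\ell)=h-1$ and $f_\omega(\ell)=f_\omega(j)/\sqrt2$. The other $t-h$ have $h_\omega(\ell)=h$ and
$f_\omega(\ell)=-\sqrt2f_\omega(j)$. Using $h\pi_h/t=\frac23\pi_{h-1}'$ and $(t-h)\pi_h/t=\frac13\pi_h'$, we get
\begin{align}
 \frac1t\sum_{\ell\ni j}f_\omega(\ell)\eta(h_\omega(\ell))
 &=f_\omega(j)\Bigl\{\frac h{\sqrt2\,t}\eta(h-1)-\frac{\sqrt2(t-h)}t\eta(h)\Bigr\}\nonumber\\
 &=f_\omega(j)\frac{F_h-F_{h-1}}{\pi_h}=f_\omega(j)\psi(h).
\end{align}
Summing over $\omega\in\Omega$ gives
\begin{align}\label{eq:lines}
 G_j+H_j=\frac1t\sum_{\ell\ni j}U_\ell .
\end{align}

\subsubsection{Proving Theorem \ref{t:lower}}
\begin{proof}
Let $Y$ be a $(B,L)$-surrogate of $Z$. By \eqref{ine:GH},
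\begin{align}\label{eq:three}
 \frac12=\underbrace{\frac1d\sum_j\E G_j(Z_j-Y_j)}_{S_1}
 -\underbrace{\frac1d\sum_j\E H_jY_j}_{S_2}
 +\underbrace{\frac1d\sum_j\E(G_j+H_j)Y_j}_{S_3}.
\end{align}

First, we evaluate $S_1$. From \eqref{ine:GH},
$\E G_j^2\I\{|G_j|>2\log k\}\le k^{-1}\E G_j^2e^{|G_j|/2}\le C/k$.
Also $\{\E(Z_j-Y_j)^2\}^{1/2}\le1+L\le2L$, and $\log k\le2R$ because $B\ge\sqrt k$. Therefore
\begin{align}
 |S_1|\le2\log k\cdot\frac L{\sqrt k}+2L\sqrt{\frac Ck}\le\frac{CRL}{\sqrt k}.
\end{align}

Second, $|S_2|\le2^{-R}B\le1/4$ by \eqref{ine:GH} and the choice of $R$.

Last, we evaluate $S_3$. There are $td/q$ lines, so by \eqref{eq:lines}, $S_3$ is the average over the lines $\ell$ of
$\E[U_\ell\,q^{-1}\sum_{j\in\ell}Y_j]$. The indicator of a line, divided by $\sqrt q$, is a $k$-sparse unit vector.
Hence $\E(q^{-1}\sum_{j\in\ell}Y_j)^2\le L^2/q$, and \eqref{ine:U} gives $|S_3|\le CRL/\sqrt k$.

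Inserting the three bounds in \eqref{eq:three}, we obtain $1/4\le CRL/\sqrt k$, which is the claim.
The second condition of \eqref{def:sur-eq} was used only for coordinate vectors and normalized indicators of lines.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDLS} S. Balakrishnan, S. S. Du, J. Li and A. Singh.
Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}, 2017.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BB} M. Brennan and G. Bresler.
Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{CDGGKS} Y. Cheng, I. Diakonikolas, R. Ge, S. Gupta, D. M. Kane and M. Soltanolkotabi.
Outlier-robust sparse estimation via non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem{CFB} Y. Cherapanamjeri, N. Flammarion and P. L. Bartlett.
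Fast mean estimation with sub-Gaussian rates. \emph{COLT}, 2019.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon.
\emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{AEJL} A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. R. G. Lanckriet.
A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49(3), 2007.
\bibitem{Dep} J. Depersin.
Robust subgaussian estimation with VC-dimension. arXiv preprint, 2020.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart.
Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKKPS} I. Diakonikolas, D. M. Kane, S. Karmalkar, E. Price and A. Stewart.
Outlier-robust high-dimensional sparse estimation via iterative filtering. \emph{NeurIPS}, 2019.
\bibitem{DKLP} I. Diakonikolas, D. M. Kane, J. C. H. Lee and A. Pensia.
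Outlier-robust sparse mean estimation for heavy-tailed distributions. \emph{NeurIPS}, 2022. arXiv:2211.16333.
\bibitem{DKP} I. Diakonikolas, D. M. Kane and A. Pensia.
Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
\emph{FOCS}, 2017.
\bibitem{FWZ} J. Fan, W. Wang and Z. Zhu.
A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery.
\emph{Annals of Statistics}, 49(3), 2021.
\bibitem{Hop} S. B. Hopkins.
Mean estimation with sub-Gaussian rates in polynomial time. \emph{Annals of Statistics}, 48(2), 2020.
\bibitem{HS} D. Hsu and S. Sabato.
Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.
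\bibitem{IP} G. Iakovidis and A. Pensia.
Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
\bibitem{LRV} K. A. Lai, A. B. Rao and S. Vempala.
Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem{LM} G. Lugosi and S. Mendelson.
Sub-Gaussian estimators of the mean of a random vector. \emph{Annals of Statistics}, 47(2), 2019.
\bibitem{PBR} A. Prasad, S. Balakrishnan and P. Ravikumar.
A robust univariate mean estimator is all you need. \emph{AISTATS}, 2020.
\bibitem{Sas} T. Sasai.
Robust and sparse estimation of linear regression coefficients with heavy-tailed noises and covariates.
arXiv preprint, 2022.
\end{thebibliography}
\end{document}
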